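# The Price of Independent Samples: Minimax Rates for Langevin Spectra from Black-Box Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin-Informed Transfer Learning (LITL) estimates the timescales of a target diffusion from $n$ independent source samples and exact evaluations of a potential at those samples. Its error bound is $n^{-1/2}$ plus an unquantified representation error. We determine the best possible rate. For a known smooth source on a closed manifold of dimension $d\ge2$, and a potential of Hölder smoothness $s>0$, the minimax error for each nonzero eigenvalue of the generator is of exact order
$$n^{-\frac sd-\frac12}\;+\;n^{-\frac{2s}{d}-\frac{2s}{d+4(s-1)_+}}.$$
The first term is the classical rate of Monte Carlo integration. The second is new and dominates in high dimension. It arises because slow timescales depend on the orientation of fine ripples in the potential, which independent samples reveal only through rare close pairs. The lower bound holds near every smooth potential, however large its spectral gap. The second term disappears if the evaluations are made along short runs of the source dynamics.

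## 1 Introduction

The relaxation times of a Langevin diffusion are the reciprocals of the eigenvalues of its **infinitesimal generator**. Kostic et al. [12] proposed to learn them without observing the target system. Their method, LITL, draws samples from a source distribution and asks a black box for the difference between the source and target potentials at each sample. In the spherical version, used for nanoparticle magnetization and for steering latent representations, the source is the uniform measure.

Their Theorem 4.1 bounds the eigenvalue error by a multiple of $\mathcal E_m(\theta)+n^{-1/2}$. Here $\mathcal E_m(\theta)$ measures the distance between the learned features and the slow eigenspace, and its dependence on $n$ is left open. Noiseless feedback might allow much faster rates, while the cost of learning the features might force much slower ones. This leaves a basic question:

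> *How accurately does black-box feedback at $n$ source samples determine the target timescales?*

Earlier results suggest the answer $n^{-s/d-1/2}$. This is the optimal rate for integrating a $C^s$ function from chosen points [2], independent points attain it [13], and it carries over to a Sturm–Liouville eigenvalue problem [15]. We show that it fails for Langevin generators below an explicit smoothness threshold, and we find the rate that replaces it. App. A discusses related work.

**Contributions.** *(i) Lower bound:* we construct two families of potentials whose timescales differ but whose feedback at independent samples cannot be reliably distinguished. *(ii) Matching estimator:* a fourth-order correction of a pilot spectrum attains the lower bound for all $s>0$ and $d\ge2$, with no logarithmic loss and no gap assumption. *(iii) Consequences for LITL:* we bound $\mathcal E_m(\theta)$ from below for every training procedure, and determine exactly when dependent source samples are better than independent ones.

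**Paper organization.** Sec. 2 fixes the model, Sec. 3 describes the estimator and Sec. 4 states the bounds. Sec. 5 explains the hard instances. The proofs are in the appendix.

## 2 Background and problem setup

**Source and target dynamics.** Let $\mathcal X$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with distance $|x-y|$. We set the inverse temperature to $1$, which only rescales potentials and time. The source has potential $U'$ and invariant law $\pi'\propto e^{-U'}$. The target has potential $U=U'-V$ and generator $L=\Delta-\nabla U\cdot\nabla$. Integrals, norms and kernels refer to $\pi'$ unless Lebesgue measure is displayed.

**Spectrum.** Let $v=e^V$ be the importance weight. The eigenvalues $0=\lambda_0(v)<\lambda_1(v)\le\cdots$ of $-L$ are
$$\lambda_k(v)=\min_{\substack{F\subset H^1\\ \dim F=k+1}}\ \max_{f\in F\setminus\{0\}}\frac{\int v|\nabla f|^2}{\int vf^2}.$$
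This definition does not require $V$ to be differentiable. The eigenfunctions $\psi_i(v)$ are taken orthonormal in $L^2(v\pi')$.

**Feedback.** We observe $(X_i,V(X_i))_{i\le n}$, where the $X_i$ are i.i.d. with law $\pi'$. For comparison we also consider *adaptive algorithms*, which choose each of their $n$ query points using earlier answers and private randomness.

**Assumptions.** Write $C^s$ for the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$.

- **(KS)** *Known source.* $U'$ is smooth and known.
- **(HF)** *Hölder feedback.* $V\in\mathcal V=\{V:\|V-V_0\|_{C^s}\le R\}$, where $s,R>0$ and the smooth function $V_0$ are arbitrary and given.

Spherical LITL corresponds to $\mathcal X=\mathbb S^d$ and $U'=0$. Constants may depend on $\mathcal X$, $U'$, $\mathcal V$ and $k$, and $n$ is assumed large. The notation $\tilde O$ hides powers of $\log n$.

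## 3 Methodology

**The estimator in a nutshell.** Half of the data gives a pilot weight $w$. We expand the target eigenvalue in the residual $h=v-w$, which is observed exactly at the remaining samples, and estimate the first four terms. Set
$$\rho=n^{-1/d},\quad \sigma=\min(s,1),\quad\alpha=\min(s,\tfrac12),\quad\eta=C_0\Big(\frac{\log n}{n}\Big)^{s/d},\quad\delta^\alpha=n^{-s/d-1/2},$$
where $C_0$ is a large constant. Let $\Gamma(x,y)=(\delta+|x-y|)^{-d}$, so that $\int\Gamma(x,\cdot)=O(\log n)$.

**Step 1. Pilot.** Enumerate a countable subset of $\mathcal V$ that is dense in the uniform norm. Let $w=e^{\tilde V}$, where $\tilde V$ is the first element that fits the first $\lfloor n/2\rfloor$ answers within $\rho^s$. With high probability $\|h\|_\infty\le\eta$ (Lemma B.1).

**Step 2. Spectral correction.** Write $\operatorname{eig}_k$ for the $k$-th smallest eigenvalue of a symmetric matrix, counting from $0$. The following expansion is proved in App. B.2.

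**Proposition 3.1.** *There are constants $N,\Lambda$ with the following property. Let $\mathsf D=\operatorname{diag}(\lambda_0(w),\dots,\lambda_N(w))$ and suppose $\|h\|_\infty\le\eta$. Then there are symmetric matrices $E(z)$, $z\in[0,\Lambda]$, such that:*

1. *The map $z\mapsto\operatorname{eig}_k(\mathsf D+E(z))$ is $C\eta$-Lipschitz and has $\lambda_k(v)$ as a fixed point.*
2. *For each fixed $J$, every entry of $E(z)$ equals $\sum_{j=1}^JT_j(h,\dots,h)+O(\eta^{J+1}+\delta^\alpha)$. The $j$-linear form $T_j$ is computed from $w$ and $z$ alone. Its kernel $K_j$ satisfies*
$$|K_j(x_1,\dots,x_j)|\le C\prod_{i<j}\Gamma(x_i,x_{i+1}),\qquad\text{and}\qquad|T_2(f,g)|\le C\|f\|_2\|g\|_2.\tag{1}$$

Split the remaining data into $J+1$ blocks, with $J=4$. Start from $z_0=0$. At step $i$, use a fresh block to form a symmetric estimate $\widehat E(z_i)$ by the U-statistics of App. B.3. Let $z_{i+1}$ be the point of $[0,\Lambda]$ nearest to $\operatorname{eig}_k(\mathsf D+\widehat E(z_i))$. The output is $z_{J+1}$. Weyl's inequality gives
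$$|z_{i+1}-\lambda_k(v)|\le C\eta\,|z_i-\lambda_k(v)|+\|\widehat E(z_i)-E(z_i)\|.\tag{2}$$

## 4 Statistical bounds

Define
$$\gamma_1=\frac sd+\frac12,\qquad\gamma_2=\frac{2s}d+\frac{2s}{d+4(s-1)_+},\qquad\gamma=\min(\gamma_1,\gamma_2).$$
Our main result is proved in Apps. B and C.

**Theorem 4.1.** *Assume (KS) and (HF), and let $k\ge1$. With feedback at $n$ independent source samples,*
$$\inf_{\widehat\lambda}\ \sup_{V\in\mathcal V}\ \mathbb E\,|\widehat\lambda-\lambda_k(v)|\ \asymp\ n^{-\gamma}.$$

Solving $\gamma_1=\gamma_2$ gives the threshold
$$s_*(d)=\frac d6\quad(d\le6),\qquad s_*(d)=\frac{\sqrt{(d-4)(9d-4)}-(d-4)}8\quad(d\ge7).$$
There are therefore **three regimes**:
$$\gamma=\begin{cases}4s/d,&s\le\min(1,s_*),\\[2pt] \dfrac{2s}d+\dfrac{2s}{d+4s-4},&1<s<s_*,\\[6pt] s/d+1/2,&s\ge s_*.\end{cases}$$
The middle regime exists exactly when $d\ge7$.

The next result provides two points of comparison. Let $P_m$ and $P_{\mathcal H}$ be the orthogonal projectors onto $\operatorname{span}(\psi_0,\dots,\psi_m)$ and onto a subspace $\mathcal H$. They are taken in the energy space of [12], which is $H^1$ with an equivalent norm. By definition, $\mathcal E_m(\theta)\ge\|P_m-P_{\mathcal H}\|$ when $\mathcal H$ is the span of the learned features.

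**Proposition 4.2.** *Assume (KS) and (HF), and let $k,m\ge1$.*

1. *The minimax error for $\lambda_k$ over adaptive algorithms is of order $n^{-\gamma_1}$. It is attained non-adaptively, by querying a bounded number of points on each of many independent stationary runs of the source dynamics.*
2. *For every adaptive algorithm that outputs a finite-dimensional subspace $\mathcal H$, there is $V\in\mathcal V$ with $\lambda_m<\lambda_{m+1}$ such that $\|P_m-P_{\mathcal H}\|\ge cn^{-s/d}$ with probability at least $1/2$.*

**Independence has a polynomial cost exactly when $s<s_*(d)$.** In the design of part 1, every query point still has law $\pi'$. Only the dependence between the points changes.

By part 2, no features trained on $n$ evaluations make the bound $\mathcal E_m(\theta)+n^{-1/2}$ better than $n^{-\min(s/d,1/2)}$ uniformly over $\mathcal V$. The optimal exponent $\gamma$ is always at least twice this exponent. On the other hand, when $\gamma_2<1/2$, **no estimator reaches the parametric rate** from independent samples.

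Low-dimensional slow structure does not remove this obstruction. The ball $\mathcal V$ may be arbitrarily small and centred at a double well with $\lambda_2/\lambda_1$ arbitrarily large.

## 5 Examples

**Hidden ripples.** We describe the construction of App. C informally. Add to the weight a ripple of wavelength $r$ and amplitude $r^s$. If its crests lie across the direction $\nabla\psi_k$, it obstructs the slow flux and lowers $\lambda_k$ by about $r^{2s}$. If they lie along that direction, it has little effect. With a random phase in each cell of side $r$, one evaluation in a cell carries no information about the orientation.

Write $r=\rho t$. About $nt^d$ pairs of samples share a cell. Taking $t^d\approx1/n$ avoids all such pairs and gives $n^{-4s/d}$.

For $s>1$, much larger ripples can be hidden. Add an independent random field of wavelength $\rho$ and amplitude $\rho^s$. Across a close pair it varies by $\rho^st$, which exceeds the ripple's amplitude $\rho^st^s$. It therefore acts as noise, although the feedback is exact. Since the ripple has a random sign, each pair contributes only $t^{4(s-1)}$ to the squared Hellinger distance. The condition $nt^{d+4(s-1)}\approx1$ gives $r^{2s}\approx n^{-\gamma_2}$.

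**Spheres.** The table lists error exponents on the two spheres used in [12]. Larger is better.

| Space and smoothness | Ceiling on the LITL bound | Target samples [4] | **Independent feedback** | Feedback on short runs |
|---|---|---|---|---|
| $\mathbb S^2$, $s=2$ | 0.500 | 0.500 | **1.500** | 1.500 |
| $\mathbb S^{31}$, $s=2$ | 0.065 | 0.205 | **0.243** | 0.565 |
| $\mathbb S^{31}$, $s=5$ | 0.161 | 0.392 | **0.535** | 0.661 |

## 6 Conclusions

We determined, up to constants, how well Langevin timescales can be recovered from black-box feedback at independent source samples. The reason for the new rates can be put briefly:

> *Timescales depend on how the potential varies between nearby points, and independent samples are rarely near each other.*

**Limitations.** The estimator uses the source density and the class $\mathcal V$, and we make no claim about its running time. The lower bounds remain valid when the source is unknown. We do not track how constants depend on dimension or temperature, and we do not treat the projected drift.

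# Appendix

App. A discusses related work. App. B proves the upper bounds, and App. C the lower bounds.

## A Related work and positioning

**Spectra from samples.** The closest statistical result is that of Chaubet and Divol [4]. From samples of a density of smoothness $s\ge2$, they obtain the minimax rate $n^{-1/2}+n^{-4s/(4s+d)}$ for averages of isolated eigenvalue clusters. Their data contain no potential values. Our exponent $\gamma$ is strictly larger, so Theorem 4.1 quantifies what is gained by replacing target samples with feedback.

**Exact evaluations.** Papageorgiou and Woźniakowski [15] obtain the randomized rate $n^{-5/2}$ for the ground state energy of $-u''+qu$ with $q\in C^2$, using a pilot and a first-order Monte Carlo correction. Heinrich [9] treats a fixed elliptic operator with sampled data. In our problem the unknown enters the principal part of the operator, so the second-order effect of an oscillation does not decay with its frequency. Krieg, Novak and Sonnleitner [13] show that independent points are optimal for Sobolev integration and approximation, up to a logarithm in one case. Our theorem shows that this fails polynomially for generator eigenvalues. Lemma B.1 adapts their local-radius argument.

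**Functional estimation.** Higher-order corrections and multiscale truncation of U-statistics come from [3, 11, 16], and [4] applies such corrections to eigenvalues. Close pairs are central to variance estimation under random design [18], including recent work on smoothness above one [1, 5]. Those models have noisy responses and different rates. To our knowledge, both the rate $n^{-\gamma_2}$ for exact evaluations and its optimality are new.

**Other ingredients.** The anisotropy of laminates is classical [14]. Proposition 4.2(1) uses the von Neumann–Ulam sampling of a Neumann series [7], Bakhvalov's random signs [2] and Erdős's antichain argument [6].

## B Upper bounds

### B.1 Preliminaries

**Smoothing.** In each chart of a finite atlas, convolve with a compactly supported kernel whose moments of orders $1,\dots,\lceil s\rceil$ vanish, and glue with a partition of unity. This gives operators $S_r$ whose kernels are bounded by $Cr^{-d}$ and vanish for $|x-y|>r$. They satisfy $\|f-S_rf\|_\infty\le Cr^{s'}\|f\|_{C^{s'}}$ for $s'\in\{\alpha,s\}$. They act on vector fields componentwise in charts.

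**U-statistics.** Average a kernel $g(x_1,\dots,x_j)$ over ordered tuples of distinct points from a block of size $\asymp n$. Hoeffding's decomposition bounds the variance by
$$C\sum_{\emptyset\ne I\subset\{1,\dots,j\}}n^{-|I|}\|g_I\|_2^2,\tag{3}$$
where $g_I$ is the integral of $|g|$ over the variables outside $I$.

**Schauder estimate** [8, Ch. 8]. Let $u\in H^1(B_2)$ solve $-\operatorname{div}(a\nabla u)+a_0u=g+\operatorname{div}F$ in a Euclidean ball, with $a\in C^\alpha$ uniformly elliptic and $a_0$ bounded. Then
$$\|u\|_{C^{1,\alpha}(B_1)}\le C\big(\|u\|_{L^2(B_2)}+\|g\|_\infty+\|F\|_{C^\alpha}\big).\tag{4}$$
In particular, each $\psi_i(v)$ is bounded in $C^{1,\alpha}$ uniformly over $\mathcal V$.

**Lemma B.1.** *Let $\Xi(x)$ be the least number such that $|h(x)|\le\Xi(x)\rho^s$ and*
$$|h(x)-h(y)|\le\Xi(x)\rho^s(|x-y|/\rho)^\sigma\quad\text{whenever }|x-y|\le\rho.$$
*Then $\mathbb E\|\Xi\|_4^4\le C$. The event $\mathcal G=\{\rho^s\sup\Xi\le\eta\}$ has probability at least $1-n^{-\gamma_1}$.*

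*Proof.* Always $\|h\|_{C^s}\le C$, so $\Xi\le C\rho^{-s}$. Markov's polynomial inequality gives $c_0>0$ with the following property. For $\varrho\le c_0$, the supremum on $B(x,\varrho)$ of a polynomial of degree $<s$ in normal coordinates is at most twice its maximum on any $c_0\varrho$-dense subset.

Suppose $\rho\le\varrho\le c_0$ and the pilot samples in $B(x,\varrho)$ form such a subset. The Taylor polynomial of $h$ at $x$ is $O(\varrho^s)$ at these samples. Its coefficients of degree $j$ are therefore $O(\varrho^{s-j})$, and $\Xi(x)\le C(\varrho/\rho)^s$.

By a covering argument, the density condition fails at a given $x$ with probability at most $Ce^{-cn\varrho^d}$. It fails at some $x$ with probability at most $C\varrho^{-d}e^{-cn\varrho^d}$. Integrate the first bound, and take $\varrho^d=C\log n/n$ in the second. ∎

On $\mathcal G$ we have, for all $x,y$,
$$|h(x)|\le\eta,\qquad|h(x)-h(y)|\le2\eta(|x-y|/\rho)^\sigma.\tag{5}$$

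### B.2 Proof of Proposition 3.1

**Step 1: reduction to a matrix.** All admissible weights lie between two positive constants, so $\lambda_i(v)\asymp\lambda_i(1)$ uniformly in $i$. Choose $\Lambda$ and $N$ so that $\lambda_k\le\Lambda$ and $\lambda_{N+1}\ge2\Lambda+1$ throughout $\mathcal V$. Put
$$\varphi_i=\psi_i(w),\qquad Df=(f,\nabla f),\qquad a_v(f,g)=\int v(\nabla f\cdot\nabla g-zfg).$$
On $\mathcal H_\perp=\{f\in H^1:\int wf\varphi_i=0,\ i\le N\}$ we have $a_w(f,f)\ge\frac12\int w|Df|^2$.

Define $GF=Du$, where $u\in\mathcal H_\perp$ solves $a_w(u,g)=\langle F,Dg\rangle$ for all $g\in\mathcal H_\perp$. The operator $G$ is self-adjoint, bounded on $L^2$ and Lipschitz in $z$. Let $M$ be multiplication by $h\operatorname{diag}(-z,I)$, so that $a_v(f,g)=a_w(f,g)+\langle MDf,Dg\rangle$.

For large $n$, the form $a_v$ is coercive on $\mathcal H_\perp$. Hence a unique $\tilde\varphi_i\in\varphi_i+\mathcal H_\perp$ is $a_v$-orthogonal to $\mathcal H_\perp$, and $D\tilde\varphi_i=(I+GM)^{-1}D\varphi_i$. The Gram matrix of the $\tilde\varphi_i$ for $a_v$ is $\mathsf D-zI+E(z)$, where
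$$E(z)_{il}=\langle D\varphi_l,M(I+GM)^{-1}D\varphi_i\rangle.\tag{6}$$
This matrix has as many negative and null directions as $a_v$. At $z=\lambda_k(v)$, there are at most $k$ negative directions and at least $k+1$ nonpositive ones. So $\operatorname{eig}_k(\mathsf D+E(z))=z$ at this point. By (6), $E$ is $C\eta$-Lipschitz, which proves part 1.

**Step 2: off-diagonal decay.** For an arbitrary $g\in H^1$, the solution $u$ above satisfies
$$a_w(u,g)=\langle F,Dg\rangle-\sum_{i\le N}\langle F,D\varphi_i\rangle\int w\varphi_ig.$$
The last term corresponds to a source bounded by $C\|F\|_1$. Thus (4) shows that $G$ is bounded on $C^\alpha$.

Suppose $F=0$ on $B(x,2\varrho)$. Apply (4), rescaled, to $u$ and to $u$ minus its mean on this ball. With Poincaré's inequality this gives
$$\|GF\|_{L^\infty(B(x,\varrho))}\le C\big(\varrho^{-d/2}\|GF\|_{L^2(B(x,2\varrho))}+\|F\|_1\big).\tag{7}$$
Now let $|x-y|=4\varrho$. By (7) at $y$, the operator $G$ maps $L^2(B(x,2\varrho))$ to $L^\infty(B(y,\varrho))$ with norm at most $C\varrho^{-d/2}$. By self-adjointness, the same bound holds from $L^1(B(y,\varrho))$ to $L^2(B(x,2\varrho))$. Using (7) at $x$, we conclude that $G$ maps $L^1(B(y,\varrho))$ to $L^\infty(B(x,\varrho))$ with norm at most $C\varrho^{-d}$.

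**Step 3: regularization.** Let $G^\delta=S_\delta GS_\delta$. Its kernel is $O(\delta^{-d})$ by Cauchy–Schwarz, and $O(|x-y|^{-d})$ for $|x-y|\ge8\delta$ by Step 2. It is therefore $O(\Gamma)$. Moreover,
$$\|(G-G^\delta)F\|_2\le\|(I-S_\delta)GF\|_2+C\|(I-S_\delta)F\|_2\le C\delta^\alpha\|F\|_{C^\alpha}.$$

Expand (6) as a Neumann series up to degree $J$ in $h$, with remainder $O(\eta^{J+1})$. In each term, replace $G$ by $G^\delta$ one factor at a time, from left to right. Each replacement costs $O(\delta^\alpha)$, because the fields $M(GM)^jD\varphi_i$ are bounded in $C^\alpha$. The resulting terms $(-1)^{j-1}\langle D\varphi_l,M(G^\delta M)^{j-1}D\varphi_i\rangle$ define the forms $T_j$, and these satisfy (1). ∎

### B.3 Proof of the upper bound in Theorem 4.1

Condition on a pilot in $\mathcal G$ and fix $z$. We estimate each $T_j(h,\dots,h)$, $j\le4$, with root mean square error at most $C(1+\|\Xi\|_4^2)n^{-\gamma}$. This suffices by (2) and Lemma B.1. Indeed, $\gamma\le4s/d$ gives $\eta^5=o(n^{-\gamma})$, and the error outside $\mathcal G$ is at most $\Lambda$.

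**Linear term.** The sample mean of $K_1h$ has variance at most $C\|\Xi\|_2^2\rho^{2s}/n=C\|\Xi\|_2^2n^{-2\gamma_1}$.

**Quadratic term.** Let $t=n^{-1/(d+4(s-\sigma))}$, $r=\rho t$ and $S=S_r$. Then $r^{2s}=n^{-\gamma_2}$. By (1),
$$T_2(h,h)=B(h,h)+O(r^{2s}),\qquad B(f,g)=T_2(Sf,g)+T_2((I-S)g,Sf).$$
The kernel $b$ of $B$ has three properties, all consequences of (1):

- $\|b(x,\cdot)\|_2^2\le C\|S(\cdot,x)\|_2^2\le Cr^{-d}$;
- $|b(x,y)|\le C|x-y|^{-d}$ for $|x-y|\ge4r$;
- the row and column integrals of $|b|$ are $O(\log n)$.

With $\bar b(x)=\frac12\int(b(x,\cdot)+b(\cdot,x))$, we have
$$B(h,h)=\int\bar b\,h^2-\frac12\iint b(x,y)\,(h(x)-h(y))^2.$$
Estimate the first integral by a sample mean and the second by a U-statistic. The terms of (3) with $|I|=1$ are $\tilde O(\eta^4/n)=o(n^{-2\gamma_1})$.

For $|I|=2$, split the integral at distances $4r$ and $\rho$, and use $\rho^{-d}=n$:
$$\frac1{n^2}\iint b^2\,(h(x)-h(y))^4\le\frac{C\|\Xi\|_4^4\rho^{4s}}n\Big(t^{4\sigma-d}+\int_t^1a^{4\sigma-d-1}da\Big)+\frac{C\eta^4}n.$$
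The bracket is $O(t^{4\sigma-d}+\log n)$, and $t^{4\sigma-d}/n=t^{4s}$. The variance is therefore at most $C(1+\|\Xi\|_4^4)(r^{4s}+n^{-2\gamma_1})$.

**Truncation for $j=3,4$.** Let $\Delta_0=S_\rho$ and $\Delta_l=S_{\rho2^{-l}}-S_{\rho2^{1-l}}$ for $l\ge1$. Then $h=\sum_l\Delta_lh$ and $\|\Delta_lh\|_\infty\le C\eta2^{-ls}$. The kernel of $\Delta_l$ is $O(n2^{ld})$ and is supported within distance $\rho2^{1-l}$. Set
$$\iota=\min\Big(\frac1{15},\frac{2\sigma}{5d}\Big),\qquad\Theta=n^{1+\iota}=2^{\bar ld}.$$
Expand $T_j(h,\dots,h)$ multilinearly and keep the indices with $l_1+\dots+l_j\le\bar l$. Since $\|K_j\|_1=\tilde O(1)$, the discarded terms sum to $\tilde O(\eta^3\Theta^{-s/d})=o(n^{-4s/d})$.

There are $\tilde O(1)$ retained indices. Fix one, and let $\tau$ be the kernel of $T_j(\Delta_{l_1}\cdot,\dots,\Delta_{l_j}\cdot)$. For any $i_0\in I$,
$$\|\tau_I\|_1=\tilde O(1),\qquad\|\tau_I\|_\infty=\tilde O\Big(\prod_{i\in I\setminus\{i_0\}}n2^{l_id}\Big).\tag{8}$$
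To obtain the second bound, replace the kernels $\Delta_{l_i}$, $i\in I\setminus\{i_0\}$, by their suprema. Then use that the integral of $|K_j|$ over all variables but one is $\tilde O(1)$.

Choosing $i_0$ with the largest $l_i$ gives
$$n^{-|I|}\|\tau_I\|_2^2=\tilde O\big(n^{-1}\Theta^{1-1/|I|}\big).\tag{9}$$

**Quartic term.** By (3) and (9), the U-statistic of $\tau\prod_ih(x_i)$ has variance $\tilde O(\eta^8n^{-1}\Theta^{3/4})=\tilde O(\eta^8n^{-1/5})=o(n^{-2\gamma})$.

**Cubic term.** Write $h_i=h(x_i)$ and split
$$h_1h_2h_3=h_2^2h_3+(h_1-h_2)h_2h_3.$$
For the first part, integrate $\tau$ exactly over $x_1$ and use a U-statistic of order two. For the second, use a U-statistic of order three. By (9), all terms of (3) with $|I|\le2$ are $\tilde O(\eta^6n^{-1}\Theta^{1/2})$. For the remaining term we claim that
$$\sup|\tau|\,(h_1-h_2)^2=\tilde O(\eta^2n^2\Theta^{2/3-\iota}).\tag{10}$$
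Let $\varrho=\rho2^{-\bar l/5}$. There are three cases.

- If $\max_il_i\ge2\bar l/5$, then (8) gives $|\tau|=\tilde O(n^2\Theta^{3/5})$.
- If $|x_1-x_2|\le\varrho$, then $|\tau|=\tilde O(n^2\Theta^{2/3})$, while (5) gives $(h_1-h_2)^2\le4\eta^2\Theta^{-2\sigma/(5d)}$.
- Otherwise, bound $\Delta_{l_3}$ by $Cn\Theta^{2/5}$ and integrate $|K_3|$ over its third variable. What remains is $\Gamma$ integrated against $|\Delta_{l_1}(\cdot,x_1)|$ and $|\Delta_{l_2}(\cdot,x_2)|$. Either both support radii are at most $\varrho/4$, or one of the two kernels is $O(\varrho^{-d})$. In both cases the integral is $\tilde O(\varrho^{-d})=\tilde O(n\Theta^{1/5})$, so $|\tau|=\tilde O(n^2\Theta^{3/5})$.

This proves (10). Since $\|\tau\|_1=\tilde O(1)$, the total variance is
$$\tilde O(\eta^6n^{-1}\Theta^{2/3-\iota})=\tilde O(n^{-6s/d-1/3-\iota/3}).$$
This is $o(n^{-2\gamma})$, because $\frac{3s}d+\frac16=\frac23\cdot\frac{4s}d+\frac13\gamma_1\ge\gamma$. ∎

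### B.4 Proof of the upper bound in Proposition 4.2(1)

Use the scheme of Sec. 3 with $J=\lfloor d/(2s)\rfloor+1$, so that $\eta^{J+1}=o(n^{-\gamma_1})$. The pilot uses one point per run. Each later block consists of $\asymp n$ stationary source runs. A run is queried at points $Y_1,\dots,Y_J$, separated by independent time lags whose logarithms are uniform on $[\log\delta^2,0]$.

The source heat kernel satisfies $p_a(x,y)\ge ca^{-d/2}e^{-C|x-y|^2/a}$ for $a\le1$ [17]. Let $\varrho=\min(1,2\delta+|x-y|)$. Restricting the integral below to $a\in[\varrho^2/4,\varrho^2]$ shows that the transition density of $(Y_i)$ satisfies
$$p(x,y)=\frac1{2\log(1/\delta)}\int_{\delta^2}^1p_a(x,y)\frac{da}a\ \ge\ \frac{c\,\Gamma(x,y)}{\log n}.$$
The statistic $K_j(Y_1,\dots,Y_j)\prod_{i\le j}h(Y_i)\big/\prod_{i<j}p(Y_i,Y_{i+1})$ is unbiased for $T_j(h,\dots,h)$. For $j\ge2$ it is bounded by $C\eta^j(\log n)^{j-1}=O(\rho^s)$, so its average over the runs has error $O(n^{-\gamma_1})$. The linear term is treated as before, and (2) concludes the proof. ∎

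## C Lower bounds

### C.1 Perturbation of a simple eigenvalue

**A base point.** There is a smooth $v_*$, with $\log v_*$ in the interior of $\mathcal V$, for which $\lambda_k$ is simple. To see this, suppose that $\psi,\psi'$ are orthonormal eigenfunctions of a smooth weight with the same eigenvalue $\lambda$. Under a smooth perturbation $f$ of the weight, the first-order splitting matrix [10] has entries
$$\int f(\nabla\psi\cdot\nabla\psi'-\lambda\psi\psi')=\tfrac12\int f\,L(\psi\psi').$$
If this matrix were scalar for every $f$, then $\psi\psi'$ and $\psi^2-\psi'^2$ would be constant. Both have weighted mean zero, so both would vanish, forcing $\psi=0$. An arbitrarily small perturbation therefore lowers the multiplicity, and finitely many make $\lambda_k$ simple.

**Expansion.** Write $\lambda_*,\psi_*$ for this eigenpair. By analytic perturbation theory [10], the map $w\mapsto(\lambda_k(w),\psi_k(w))\in\mathbb R\times H^1$ is analytic near $v_*$ in $L^\infty$. Let $\mathcal N\subset e^{\mathcal V}$ be a small $C^s$-ball around $v_*$. On $\mathcal N$ this map is Lipschitz for the uniform norm, and $\lambda_k$ is uniformly isolated.

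For $w,w+f\in\mathcal N$, let $(\lambda_i,\psi_i)$ be the eigenpairs of $w$, and put
$$\ell_{w,f}(g)=\int f(\nabla\psi_k\cdot\nabla g-\lambda_k\psi_kg).$$
The second-order perturbation formula reads
$$\lambda_k(w+f)-\lambda_k(w)=\ell_{w,f}(\psi_k)\Big(1-\int f\psi_k^2\Big)-\sum_{i\ne k}\frac{\ell_{w,f}(\psi_i)^2}{\lambda_i-\lambda_k}+O(\|f\|_\infty^3).\tag{11}$$
Integrating the first derivative along a segment and using (4) gives
$$|\lambda_k(w)-\lambda_k(w')|\le C\|w-w'\|_1\qquad(w,w'\in\mathcal N).\tag{12}$$

### C.2 Ripples

By the flow-box theorem, near a point where $\nabla\psi_*\ne0$ there are coordinates $y$ covering $[0,1]^d$ in which $\nabla\psi_*=c_*\partial_1$, with $c_*>0$. Write $d\pi'=p(y)\,dy$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]^d$. Denote by $\chi_q$ its rescaling to a cube $q$.

Partition $[0,1]^d$ into cubes $q$ of side $r$. Let $\zeta_q\in C_c^\infty(q)$ satisfy $|\zeta_q|\le1$ and $|\nabla\zeta_q|\le C/r$, with $\zeta_q=\chi_q$ for at least a fraction $4^{-d}$ of the cubes. For $e\in\{1,2\}$, a frequency $\omega$ and arbitrary phases $\vartheta_q$, set
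$$f_e=\epsilon\sum_q\zeta_q\cos\Big(\frac{\omega y_e}r+\vartheta_q\Big),\qquad A_e=\frac{\epsilon r}\omega\sum_q\zeta_q\sin\Big(\frac{\omega y_e}r+\vartheta_q\Big).$$

**Lemma C.1.** *For all sufficiently large $\omega$, with constants independent of $\omega$, $r$, $\epsilon$ and the phases,*
$$\ell_{v_*,f_1}(A_1)\ge c\epsilon^2,\qquad\|A_1\|_{H^1}\le C\epsilon,\qquad\|\ell_{v_*,f_2}\|_{H^{-1}}\le C\epsilon/\omega.$$

*Proof.* Pointwise, $|A_e|\le\epsilon r/\omega$ and $\partial_jA_e=f_e\mathbf 1_{j=e}+O(\epsilon/\omega)$. This gives the second bound. It also gives
$$\ell_{v_*,f_1}(A_1)=c_*\int f_1^2p\,dy+O(\epsilon^2/\omega)\ge c\epsilon^2.$$
For the third bound, let $g$ be smooth. Two integrations by parts give
$$\int\partial_2(A_2p)\,\partial_1g\,dy=\int\partial_1(A_2p)\,\partial_2g\,dy.$$
Hence $\int f_2\,\partial_1g\,p\,dy=O(\epsilon/\omega)\|g\|_{H^1}$. One integration by parts in $y_2$ gives the same bound for $\int f_2\psi_*g\,p\,dy$. ∎

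### C.3 A masking field

Let $\beta_s=\lceil s\rceil+d+1$. For a trigonometric polynomial $u=\sum_{\mathbf m\in\mathbb Z^d}\hat u_{\mathbf m}e^{i\mathbf m\cdot y}$, define the submultiplicative norm
$$\|u\|_{\mathsf A}=\sum_{\mathbf m}(1+|\mathbf m|)^{\beta_s}|\hat u_{\mathbf m}|.$$
Fix $\phi\in C_c^\infty(-1,1)$ such that $\phi^4$ is a probability density. Let the $\xi_{\mathbf m}$ be i.i.d. with this density, and put
$$g(y)=\sum_{\mathbf m}(1+|\mathbf m|)^{-\beta_s}\xi_{\mathbf m}\big(\cos(\mathbf m\cdot y)+\sin(\mathbf m\cdot y)\big).$$
Then $\|g\|_{C^{\lceil s\rceil}}\le C$ always. Let $\nu_u$ be the law of $g+u$. We write $\mathsf H$ for the Hellinger distance, the $L^2$ distance between square roots of densities.

**Lemma C.2.** *For every real trigonometric polynomial $u$,*
$$\mathsf H^2\big(\nu_0,\tfrac12(\nu_u+\nu_{-u})\big)\le C\|u\|_{\mathsf A}^4.$$

*Proof.* Adding $u$ shifts finitely many coefficients $\xi_{\mathbf m}$, by a vector $a$ with $|a|_1\le2\|u\|_{\mathsf A}$. On these coordinates, with Lebesgue measure, let $\Psi_\tau(\xi)=\prod\phi(\xi_{\mathbf m}-\tau a_{\mathbf m})$. The product rule gives
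$$\|\Psi_\tau\|_4=1,\qquad\|\partial_\tau\Psi_\tau\|_4\le C|a|_1,\qquad\|\partial_\tau^2\Psi_\tau\|_4\le C|a|_1^2.$$
The function $\Phi(x,x')=\sqrt{(x^4+x'^4)/2}$ is homogeneous of degree two and smooth away from the origin. Its gradient is therefore Lipschitz and vanishes at the origin.

Put $F_\tau=\Phi(\Psi_\tau,\Psi_{-\tau})$. The chain rule and Hölder's inequality give $\|\partial_\tau^2F_\tau\|_2\le C|a|_1^2$. Since $F_\tau$ is even in $\tau$, the Hellinger distance is $\|F_1-F_0\|_2\le C|a|_1^2$. ∎

### C.4 Proof of the lower bound in Theorem 4.1

The bound $n^{-\gamma_1}$ follows from App. C.5, so assume $\gamma_2<\gamma_1$. In particular, $d\ge7$ if $s>1$.

**Step 1: two priors.** In this section, set
$$1/\rho=\lceil n^{1/d}\rceil,\qquad1/t=\big\lceil(C_1n)^{1/(d+4(s-1)_+)}\big\rceil,\qquad r=\rho t,\qquad\epsilon=\kappa r^s.$$
The constants $C_1$ and $\kappa$ are chosen below. Note that $\epsilon^2\asymp n^{-\gamma_2}$.

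Partition $[0,1]^d$ into coarse cubes $Q$ of side $\rho$, and these into fine cubes $q$ of side $r$. Let $\bar y\in[0,1]^d$ be the rescaled position of $y$ in its coarse cube. Take independent copies $g_Q$ of $g$ and independent uniform phases $\vartheta_q$. For $e\in\{1,2\}$, define
$$v_e=v_*+\kappa\rho^s\sum_Q\chi_Q(y)\Big[g_Q(\bar y)+t^s\sum_{q\subset Q}\chi_q(y)\cos\Big(\frac{\omega y_e}r+\vartheta_q\Big)\Big].\tag{13}$$
Thus $v_e=w+f_e$, where $w$ consists of $v_*$ and the coarse fields, and $f_e$ is a ripple with $\zeta_q=\chi_Q\chi_q$.

For $j\le\lceil s\rceil$, the derivatives of order $j$ of $w-v_*$ and $f_e$ are $O(\kappa\rho^{s-j})$ and $O_\omega(\kappa r^{s-j})$. Hence $\|w-v_*\|_{C^s}+\|f_e\|_{C^s}\le C_\omega\kappa$. Given $\omega$, choose $\kappa$ so that $w$ and $v_e$ always lie in $\mathcal N$.

**Step 2: the eigenvalues separate.** Fix $w$, write $\ell=\ell_{w,f_e}$, and average (11) over the phases. For $i\le k$, the variable $\ell(\psi_i)$ is a sum of $r^{-d}$ independent centred terms of size $O(\epsilon r^d)$. Its mean is zero and its variance is $O(\epsilon^2r^d)$. Therefore
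$$\lambda_k(w)-\mathbb E_\vartheta\lambda_k(v_e)=\mathbb E_\vartheta\sum_{i>k}\frac{\ell(\psi_i)^2}{\lambda_i-\lambda_k}+o(\epsilon^2).$$
Uniformly on $\mathcal N$, we have $\lambda_i-\lambda_k\asymp1+\lambda_i$ for $i>k$, and $\sum_i\ell(\psi_i)^2/(1+\lambda_i)\asymp\|\ell\|_{H^{-1}}^2$. Also $\|\ell-\ell_{v_*,f_e}\|_{H^{-1}}\le C\rho^s\epsilon$.

By Lemma C.1, the displayed quantity is at least $(c-o(1))\epsilon^2$ for $e=1$, and at most $(C\omega^{-2}+o(1))\epsilon^2$ for $e=2$. Fixing $\omega$ large, we obtain
$$\mathbb E\lambda_k(v_2)-\mathbb E\lambda_k(v_1)\ge c\epsilon^2.\tag{14}$$

By (12), resampling all the variables in one coarse cube changes $\lambda_k(v_e)$ by $O(\rho^{s+d})$. The Efron–Stein inequality gives
$$\operatorname{Var}\lambda_k(v_e)\le C\rho^{2s+d}\asymp n^{-2\gamma_1}=o(\epsilon^4).\tag{15}$$

**Step 3: a common reference law.** At each sample in the coordinate cube, reveal the value $Z_i$ of the bracket in (13). These values and the sample locations determine the feedback. Let $\mathbb P_e$ be their joint law.

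Call a sample *crowded* if its fine cube contains another sample. Let $\mathbb P_0$ be the law obtained by deleting the cosine term from $Z_i$ at every crowded sample. Each remaining cosine has its own uniform phase, so its distribution does not depend on $e$. Hence $\mathbb P_0$ is the same for $e=1$ and $e=2$.

If $s\le1$, the total variation distance between $\mathbb P_e$ and $\mathbb P_0$ is at most the probability that some sample is crowded. This is at most $Cn^2r^d\le C/C_1$.

**Step 4: masking for $s>1$.** Condition on the locations, and on the phases of the fine cubes that contain exactly one sample. The data in different coarse cubes are then independent.

Consider a cube $Q$ with $n_Q$ samples, at almost surely distinct rescaled positions $\bar y_i$. For $j\ne i$, let $a=a(i,j)$ be a coordinate in which $\bar y_i$ and $\bar y_j$ differ most. The trigonometric polynomial
$$\Pi_i(y)=\prod_{j\ne i}\frac{\sin(y_a-\bar y_{j,a})}{\sin(\bar y_{i,a}-\bar y_{j,a})}$$
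equals $1$ at $\bar y_i$ and $0$ at the other samples of $Q$. By submultiplicativity, $\|\Pi_i\|_{\mathsf A}\le\prod_{j\ne i}C|\bar y_i-\bar y_j|^{-1}$.

Restoring the deleted cosines has the same effect on the data as adding to $g_Q$ the polynomial
$$u=t^s\sum_{i\text{ crowded}}c_i\Pi_i,\qquad|c_i|\le1.$$
This polynomial is independent of $g_Q$. Its law is symmetric, because shifting the phases by half a period changes its sign. Convexity of $\mathsf H^2$, data processing and Lemma C.2 bound the squared Hellinger distance in $Q$ by
$$C\,\mathbb E\|u\|_{\mathsf A}^4\le Ct^{4s}n_Q^3\sum_{i\text{ crowded}}\|\Pi_i\|_{\mathsf A}^4.$$

Use $n_Q^3\le8^{n_Q-1}$, sum over the coarse cubes, and average over the locations. This gives
$$\mathsf H^2(\mathbb P_e,\mathbb P_0)\le Ct^{4s}\sum_{i=1}^n\mathbb E\Big[\mathbf 1_{i\text{ crowded}}\prod_{j\ne i}W_{ij}\Big],$$
where $W_{ij}=C|\bar y_i-\bar y_j|^{-4}$ if $X_i$ and $X_j$ share a coarse cube, and $W_{ij}=1$ otherwise. Given $X_i$, these factors are independent. Since $d>4$,
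$$\mathbb E[W_{ij}\mid X_i]\le1+C\rho^d,\qquad\mathbb E[W_{ij}\mathbf 1_{\text{same fine cube}}\mid X_i]\le C\rho^dt^{d-4}.$$
Sum over the possible partners of $i$ in its fine cube, and use $n\rho^d\le1$:
$$\mathsf H^2(\mathbb P_e,\mathbb P_0)\le Ct^{4s}n^2\rho^dt^{d-4}e^{Cn\rho^d}\le Cnt^{d+4s-4}\le C/C_1.$$

**Step 5: conclusion.** In both cases, a large $C_1$ makes the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two priors.

Apply this to the test that selects the mean in (14) nearer to $\widehat\lambda$. By (15) and Chebyshev's inequality, under that prior $|\widehat\lambda-\lambda_k|\ge c\epsilon^2/4$ with probability at least $1/4-o(1)$. Since $\epsilon^2\asymp n^{-\gamma_2}$, the proof is complete. ∎

### C.5 Proof of the lower bounds in Proposition 4.2

Use cubes $q$ of side $r=1/\lceil(2n)^{1/d}\rceil$, amplitude $\epsilon=\kappa r^s$ with $\kappa$ small, and independent uniform signs $\xi_q$. Condition on the algorithm's randomness and on its queries and answers. At least half of the cubes, and at least $n$ of them, are unvisited. Their signs remain independent and uniform.

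**Eigenvalues.** Near a maximum of $\psi_*^2$ we have $|\nabla\psi_*|^2-\lambda_*\psi_*^2\le-c$. Place the coordinate cube there and let $v=v_*+\epsilon\sum_q\xi_q\chi_q$.

On the convex hull of these weights, $\psi_k(v)$ tends uniformly to $\psi_*$ in $H^1$. It is bounded in $C^{1,\alpha}$, so it also converges in $C^1$. Integrating the first-order term of (11) shows that changing one sign from $-1$ to $+1$ lowers $\lambda_k$ by at least $c\epsilon r^d$.

The sign patterns for which $\lambda_k$ lies in a given shorter interval therefore form an antichain. By Sperner's theorem, they have conditional probability at most $n^{-1/2}$. Every estimate thus has expected error at least $c\epsilon r^d\sqrt n\asymp n^{-\gamma_1}$.

**Subspaces.** Take $k=m$ and use the coordinates of App. C.2. Let $v=v_*+\epsilon\sum_q\xi_q\chi_q\cos(\omega y_1/r)$. Write $v=w+f$, where $f$ is the part of the sum in the unvisited cubes. The weights $v_\pm=w\pm f$ are conditionally equally likely. It suffices to show that if $\|P_m-P_{\mathcal H}\|\le\mathcal E$ for both, then $\mathcal E\ge c\epsilon$.

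Let $\psi_\pm=\psi_m(v_\pm)$, and let $A$ be the function that Lemma C.1 associates with $f$, so that $\|A\|_\infty\le\epsilon r$. Test the two eigenvalue equations against $A$ and subtract:
$$-\int v_-\nabla(\psi_+-\psi_-)\cdot\nabla A=2\int f\,\nabla\psi_+\cdot\nabla A+O(\epsilon^2r)\ge c\epsilon^2.\tag{16}$$

Both slow eigenspaces are within $C\mathcal E$ of $\mathcal H$. So some $u\in\operatorname{span}(\psi_i(v_-))_{i\le m}$ satisfies $\|\psi_+-\psi_--u\|_{H^1}\le C\mathcal E$, and hence $\|u\|_2\le C(\epsilon+\mathcal E)$. The eigenvalue equations for $v_-$ give $|\int v_-\nabla u\cdot\nabla A|\le C\|u\|_2\|A\|_2$.

The left side of (16) is therefore at most $C\mathcal E\epsilon+C(\epsilon+\mathcal E)\epsilon r$. It follows that $\mathcal E\ge c\epsilon\asymp n^{-s/d}$. ∎
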